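# The Critical Solver Tolerance for Approximate Gradients in Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [14], Pironneau and Polak approximate the gradient of an optimal control problem by applying $N$ iterations of a solver to the state equation and to the adjoint equation, and they obtain convergence by letting $N$ grow. The resulting vector field need not be the gradient of any function. We ask how small the relative energy error of the two solves must be for a gradient iteration with fixed $N$ to be stable. We treat unconstrained linear-quadratic problems with a symmetric elliptic state equation and control cost $\alpha$, and take the worst case over linear solvers started from zero.

For distributed control of the Poisson equation we find the exact asymptotics of this critical tolerance as $\alpha\to0$. It tends to $1/\sqrt2$ if the control and observation regions coincide. It is of order $\alpha^{1/4}$ if one region contains the other and the difference has an interior point, and of order $\alpha^{1/2}$ if both differences have interior points. In the last two cases the constants are given by buckling loads. For the finite difference example of [14], the tolerance is asymptotic to $2.2467\ldots h$. Finally, we construct a problem on a rectangle for which the alternating Schwarz method attains the order $\alpha^{1/2}$. When $\alpha=0$, this example has a growing mode for every sufficiently large $N$.

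## 1 Introduction

The master algorithms of Pironneau and Polak [14] control two precision parameters, the mesh size $h$ and the number $N$ of solver iterations. They do not use the exact gradient of the truncated cost, which would require running the solver in reverse order. Instead, the solver is run forward on the adjoint equation, and $N$ is driven to infinity. It is clear that $N$ must grow if the error is to vanish. It is not clear how large $N$ must be before the optimization loop, run with that $N$, converges at all.

To make the question concrete, let $\Omega\subset\mathbb R^n$ be bounded and open, let $\Omega_c,\Omega_o\subset\Omega$ be nonempty and open, and consider

$$\textbf{(P)}\qquad \min_{v\in L^2(\Omega_c)}\ \frac12\int_{\Omega_o}|u-z|^2+\frac\alpha2\int_{\Omega_c}|v|^2,\qquad -\Delta u=v1_{\Omega_c},\quad u\in H^1_0(\Omega). \tag{1}$$

A linear solver started from zero returns $(I-E)u$ in place of the state $u$, where $E$ is the $N$-th power of its iteration operator. It likewise returns $(I-F)p$ in place of the adjoint state $p$. Using the same solver twice means $F=E$, while reversing it means $F=E^*$. We define the *critical tolerance* $\varepsilon^*$ as the largest number such that the gradient iteration is stable whenever $E$ and $F$ have energy norms below $\varepsilon^*$. If the solver contracts by a factor $\rho$ per iteration, then every $N$ with $\rho^N<\varepsilon^*$ is safe.

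We will show that, as $\alpha\to0$,

| Position of the regions | Critical tolerance |
|---|---|
| $\Omega_c=\Omega_o$ | $\varepsilon^*\to1/\sqrt2$ |
| $\Omega_c\subset\Omega_o$, and $\Omega_o\setminus\Omega_c$ has an interior point | $\varepsilon^*\sim\sqrt{2\Lambda_o}\ \alpha^{1/4}$ |
| $\Omega_o\subset\Omega_c$, and $\Omega_c\setminus\Omega_o$ has an interior point | $\varepsilon^*\sim\sqrt{2\Lambda_c}\ \alpha^{1/4}$ |
| both differences have interior points | $\varepsilon^*\sim\sqrt{\Lambda_c\Lambda_o}\ \alpha^{1/2}$ |

The constants $\Lambda_o$ and $\Lambda_c$ are defined in (20). In simple geometries they are the buckling loads of clamped plates that cover the two differences. In the first case, any tolerance below $1/\sqrt2$ gives convergence to the zero of the approximate gradient, with constants independent of $\alpha$ and of the Galerkin mesh.

Iterations with an unmatched adjoint have been studied mainly in tomography. Elfving and Hansen [6] characterize convergence by the eigenvalues of the unmatched normal matrix. Dong et al. [3] restore convergence with a shift computed from these eigenvalues. Sufficient conditions for proximal methods are given in [2] and [11]. The condition of Lorenz and Schneppe [11] asks that twice the squared mismatch be less than $\alpha$, which in our setting means a tolerance of order $\alpha^{1/2}$. The table shows that, for the gradient iteration, this order is the right one only in the last case. Exactly transposed solvers are discussed by Giles [8], and warm-started iterations with a transposed solver by Bonazzoli, Haddar and Vu [1].

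The optimality system is known to behave better when the control and observation regions coincide [15, 12]. Gaspoz et al. [7] show that its inf-sup constant can be of order $\alpha^{1/2}$ in general, and is bounded below in a suitable norm in the coincident case. These works concern preconditioning and discretization, and do not determine the stability of the gradient iteration. Our $\varepsilon^*$ is a stability radius in the sense of [9], and we borrow the scaled small gain argument of robust control [4].

Section 2 contains two abstract theorems. We apply them to the two-point problem of [14] in Section 3, and to (1) in Section 4, where we also treat the Schwarz method.

## 2 An Algorithm Model

Let $U$, $V$, $W$ be real Hilbert spaces of controls, states and observations. We complexify them when discussing spectra. The space $V$ carries the energy inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|$, while $U$ and $W$ carry $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Let $B:U\to V$ be the solution operator of the state equation, let $C:V\to W$ be the observation operator, and put $Z=CB$.

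The cost $\frac12|Zv-z|^2+\frac\alpha2|v|^2$ has gradient $\alpha v+B^*p$, where $p=C^*(CBv-z)$ is the adjoint state. Given bounded operators $E,F$ on $V$, the approximate gradient and the linear part of its second term are

$$g(v)=\alpha v+B^*(I-F)C^*\big(C(I-E)Bv-z\big),\qquad J=B^*(I-F)C^*C(I-E)B. \tag{2}$$

**Algorithm Model 1.**

**Data.** $v^0\in U$ and a step size $\tau>0$.

**Step 0.** Set $i=0$.

**Step 1.** Set $v^{i+1}=v^i-\tau g(v^i)$, replace $i$ by $i+1$, and repeat Step 1. ◇

**Assumption 1.** The operator $B$ is compact, $C$ is bounded, and both are nonzero. Either $\alpha>0$, or else $\alpha=0$, $\dim U<\infty$ and $Z$ is injective.

We call $(E,F)$ *stable* if the spectrum of $\alpha+J$ lies in the open right half-plane. In that case $g$ has a unique zero $\bar v$, and $v^i\to\bar v$ for all small $\tau$. Otherwise, since $J$ is compact,

$$-\lambda\ \text{ is an eigenvalue of } J\ \text{ for some }\lambda\text{ with }\operatorname{Re}\lambda\ge\alpha, \tag{3}$$

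and no step size makes the iteration contract. We set

$$\varepsilon^*=\inf\{\max(\|E\|,\|F\|):\ (E,F)\text{ is not stable}\}.$$

Every unstable pair constructed below has $F=E$. Hence our results are unchanged if both equations are required to use the same solver.

Let $\operatorname{Re}\lambda\ge0$ be such that $S=(\lambda+Z^*Z)^{-1}$ exists. This holds if $\lambda\ne0$, or if $\operatorname{Re}\lambda\geq\alpha$. Define the following operators on $V$:

$$P=BSB^*,\qquad Q=C^*(I-ZSZ^*)C,\qquad R=BSZ^*C,\qquad R'=C^*ZSB^*. \tag{4}$$

**Lemma 1.** *(a) Suppose that $u=Bv$, $p=C^*(C(I-E)u-z)$ and $\lambda v+B^*(I-F)p=w$. Put $v_0=S(w+Z^*z)$, $u_0=Bv_0$ and $p_0=C^*(Cu_0-z)$. Then*

$$v=v_0+SB^*(C^*CEu+Fp), \tag{5}$$

$$u=u_0+REu+PFp,\qquad p=p_0-QEu+R'Fp. \tag{6}$$

*(b) The number $-\lambda$ is an eigenvalue of $J$ if and only if (6), with $u_0=p_0=0$, has a nonzero solution $(u,p)$.*

**Proof.** We have $B^*p=Z^*(Zv-CEu-z)$. Hence $(\lambda+Z^*Z)v=w+Z^*z+Z^*CEu+B^*Fp$, which is (5). Substituting (5) into $u=Bv$ and $p=C^*(Zv-CEu-z)$ gives (6).

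For (b), take $w=z=0$. An eigenvector $v$ yields a solution of (6), which is nonzero by (5). Conversely, given a nonzero solution, define $v$ by (5). Then $u=Bv$ and $p=C^*C(I-E)u$, so $v\ne0$ and $(\lambda+J)v=0$. ◇

Our first theorem concerns problems in which control and observation are matched.

**Theorem 1.** *Let Assumption 1 hold with $\alpha>0$. Suppose that $C^*C=\Phi(BB^*)$, where $\Phi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and positive on $(0,\infty)$. If $\|E\|,\|F\|\le\varepsilon<1/\sqrt2$, then $(E,F)$ is stable.*

*Moreover, there are $c,K>0$, depending only on $\varepsilon$, such that for $\tau\le c/(\alpha+\|B\|^2\|C\|^2)$ and $i\ge1$,*

$$|v^i-\bar v|\le K(1-\tau\alpha)^i|v^0-\bar v|,\qquad |g(v^i)|\le\frac{K}{\tau i}|v^0-\bar v|. \tag{7}$$

*If $C=B^*$, and $u^\circ,p^\circ$ are the optimal state and adjoint state, then also*

$$\|B\bar v-u^\circ\|\le\frac{\sqrt2\,\varepsilon}{1-\sqrt2\,\varepsilon}\big(\|u^\circ\|^2+\alpha^{-1}\|p^\circ\|^2\big)^{1/2}. \tag{8}$$

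**Proof.** *(i) Scaling.* Put $X=BB^*$ and $Y=C^*C$. Fix $\lambda=|\lambda|\zeta\ne0$ with $\operatorname{Re}\zeta\ge0$. Since $BS=(\lambda+XY)^{-1}B$, we have

$$P=X(\lambda+XY)^{-1},\qquad R=R'=XY(\lambda+XY)^{-1},\qquad Q=\lambda Y(\lambda+XY)^{-1}.$$

Choose $t_0>0$ with $t_0\Phi(t_0)=2|\lambda|$, and let $d=t_0/(\sqrt2|\lambda|)$. To each $t$ in the spectrum of $X$ attach the numbers

$$x=\frac{t}{d|\lambda|}=\sqrt2\,\frac t{t_0},\qquad y=d\,\Phi(t)=\sqrt2\,\frac{\Phi(t)}{\Phi(t_0)}.$$

Because $\Phi$ is monotone, $x$ and $y$ are both at most $\sqrt2$ or both at least $\sqrt2$.

The system (6) reads $(u,dp)=(u_0,dp_0)+\mathcal M(Eu,F\,dp)$, where $\mathcal M$ is the matrix function of $X$ with symbol

$$M=\frac1{\zeta+xy}\begin{pmatrix}xy&x\\-\zeta y&xy\end{pmatrix}.$$

We have $|\det M|=xy/|\zeta+xy|\le1$, so the smaller singular value of $M$ is at most $1$. Expanding the determinant gives

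$$|\zeta+xy|^2\det(2I-M^*M)=(x^2-2)(y^2-2)+8xy\operatorname{Re}\zeta\ \ge0. \tag{9}$$

Hence the larger singular value is at most $\sqrt2$. Thus $\|\mathcal M\|\le\sqrt2$, and

$$\|(u,dp)\|\le\frac{\|(u_0,dp_0)\|}{1-\sqrt2\varepsilon},\qquad \|(u-u_0,\,d(p-p_0))\|\le\sqrt2\,\varepsilon\,\|(u,dp)\|. \tag{10}$$

By Lemma 1(b), this excludes (3). Taking $\lambda=\alpha$, $w=0$ and $\Phi(t)=t$, we get $d=\alpha^{-1/2}$, and (10) gives (8).

*(ii) The resolvent.* Take $z=0$, so that $(\lambda+J)v=w$. Then $(u_0,dp_0)=\mathcal T_\lambda w$, where $\mathcal T_\lambda w=(BSw,\,dYBSw)$, and

$$\|\mathcal T_\lambda\|^2\le\frac d{|\lambda|}\,\sup\frac{x(1+y^2)}{1+x^2y^2}\le\frac{3d}{|\lambda|}.$$

Indeed, the fraction is at most $x+y/2$ when $x,y\le\sqrt2$, and at most $3/(2x)$ when $x,y\ge\sqrt2$.

By (5), $v=Sw+d^{-1}\mathcal T_{\bar\lambda}^*(F\,dp,\,Eu)$. Together with (10) and the Fredholm alternative, this yields

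$$\|(\lambda+J)^{-1}\|\le\frac{K_0}{|\lambda|}\quad(\operatorname{Re}\lambda\ge0,\ \lambda\neq0),\qquad K_0=1+\frac{3\varepsilon}{1-\sqrt2\varepsilon}. \tag{11}$$

*(iii) The iterates.* We use the standard contour argument for Ritt operators (cf. [13]). Let $b=4\|B\|^2\|C\|^2\ge\|J\|$, let $\tan\beta=1/(2K_0)$, and put

$$\Sigma=\{s:\ |\arg s|\le\pi/2-\beta,\ |s|\le2b\}.$$

By (11) and Neumann series, $\|(s-J)^{-1}\|\le3K_0/|s|$ for every $s\ne0$ outside the interior of $\Sigma$.

Take $c=(\sin\beta)/16$ and $\sigma=\tau/(1-\tau\alpha)$. Then $\tau\le\sigma\le(\sin\beta)/(2b)$ and $I-\tau(\alpha+J)=(1-\tau\alpha)(I-\sigma J)$. We have

$$|1-\sigma s|^i\le e^{-i\sigma|s|(\sin\beta)/2}\ \text{ on }\Sigma,\qquad |1-\sigma s|^i\le e\ \text{ on the disk }|s|\le1/(\sigma i).$$

Cauchy's formula on the boundary of the union of these two sets therefore gives

$$\|(I-\sigma J)^i\|+\sigma i\,\|J(I-\sigma J)^i\|\le K_1,$$

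where $K_1$ depends only on $K_0$. Since $g(v^i)=(\alpha+J)(v^i-\bar v)$ and $\alpha(1-\tau\alpha)^i\le1/(\tau i)$, we obtain (7). ◇

**Remark 1.** The choice $\Phi(t)=t$ covers (1) with $\Omega_c=\Omega_o$. It also covers every Galerkin discretization of the state equation of that problem, since there too $C=B^*$. The choice $\Phi\equiv1$ covers tracking in the energy norm, as in the boundary control problem (62) of [14]. ◇

We turn to problems in which part of the observation cannot be reached by the control. Let $\Pi$ be the orthogonal projector of $W$ onto $\ker Z^*$, and define

$$m=\inf_{Bv\ne0}\frac{|Zv|^2+\alpha|v|^2}{\|Bv\|^2},\qquad \Lambda=\|\Pi C\|^{-2}=\inf\{|r|^2:\ Z^*r=0,\ \|C^*r\|=1\}, \tag{12}$$

$$\mu(t)=\big\|t^{1/2}(t+ZZ^*)^{-1/2}(I-\Pi)C\big\|,\qquad t>0. \tag{13}$$

Thus $m$ is the coercivity constant of the Hessian with respect to the energy of the state, and $1/m=\|B(\alpha+Z^*Z)^{-1}B^*\|$. The function $\mu$ is nondecreasing. As $t\to0$, the operators in front of $C$ in (13) are bounded and tend strongly to zero. Hence $\mu(t)\to0$ if $C$ is compact.

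**Theorem 2.** *Let Assumption 1 hold, and suppose that $\Pi C\ne0$. Then*

$$\frac{\sqrt{\Lambda m}}{1+4\sqrt\Lambda\ \mu(m\|B\|^2)}\ \le\ \varepsilon^*\ \le\ \sqrt{\Lambda m}. \tag{14}$$

**Proof.** *(i) The upper bound.* Take $\lambda=\alpha$. Let $\phi$ be a unit eigenvector of $P$ for its largest eigenvalue $1/m$. Let $r\in\ker Z^*$ be such that $\psi=C^*r$ has norm one. Then $B^*\psi=0$. Consequently $\psi$ is orthogonal to the range of $B$, which contains $\phi$, and $P\psi=R'\psi=0$. Define

$$Eu=Fu=\varepsilon\big(a(\phi,u)\psi-a(\psi,u)\phi\big), \tag{15}$$

an operator of norm $\varepsilon$.

Put $\varrho=a(\phi,R\psi)=a(\psi,R'\phi)$ and $q=a(\psi,Q\psi)$. The pair

$$u=\varepsilon(\xi R\psi-\eta P\phi),\qquad p=-\varepsilon(\xi Q\psi+\eta R'\phi)$$

solves the homogeneous system (6) provided that $a(\phi,u)=\xi$ and $a(\psi,p)=\eta$. These two conditions are

$$(1-\varepsilon\varrho)\xi+(\varepsilon/m)\eta=0,\qquad \varepsilon q\,\xi+(1+\varepsilon\varrho)\eta=0,$$

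and their determinant is $1-\varepsilon^2(\varrho^2+q/m)$. Since $I-ZSZ^*\ge\Pi$,

$$q\ge|\Pi C\psi|^2\ge\langle C\psi,r\rangle^2/|r|^2=1/|r|^2 .$$

So the determinant vanishes for some $\varepsilon\le|r|\sqrt m$, and for this $\varepsilon$ the operator $\alpha+J$ is singular. Taking the infimum over $r$ proves the upper bound.

*(ii) The lower bound.* Put $t=m\|B\|^2$, and write $\mu$ for $\mu(t)$. We decompose

$$C=\Pi C+G+ZL,\qquad G=t(t+ZZ^*)^{-1}(I-\Pi)C,\qquad L=Z^*(t+ZZ^*)^{-1}(I-\Pi)C.$$

Then $\|G\|\le\mu$ and $\|L\|\le\mu t^{-1/2}$. In particular $\|B\|\|L\|\le\mu m^{-1/2}$.

Let $\operatorname{Re}\lambda\ge\alpha$, and let $T=|\lambda+Z^*Z|^{-1/2}$. Since $|\lambda+s|\ge\max(\alpha+s,|\lambda|)$ for $s\ge0$, we have

$$\|BT\|\le m^{-1/2},\qquad|\lambda|^{1/2}\|BT\|\le\|B\|,\qquad\|TZ^*\|\le1,\qquad\|SZ^*Z\|\le1 .$$

Now $R=BSZ^*G+BSZ^*ZL$, so $\|R\|\le2\mu m^{-1/2}$. The same bound holds for $R'$, whose adjoint is $R$ evaluated at $\bar\lambda$.

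Next, $I-ZSZ^*=\Theta(ZZ^*)$, where $\Theta(0)=1$ and $\Theta(s)=\lambda/(\lambda+s)$ for $s>0$. Since $|\Theta|\le1$ and $s|\Theta(s)|\le|\lambda|$,

$$\|Q\|^{1/2}\le\big\||\Theta|^{1/2}(ZZ^*)\,C\big\|\le\Lambda^{-1/2}+\mu+|\lambda|^{1/2}\|L\| .$$

Multiplying by $\|P\|^{1/2}\le\|BT\|$, we find that $(\|P\|\|Q\|)^{1/2}\le(\Lambda^{-1/2}+2\mu)m^{-1/2}$.

Suppose that $\|E\|,\|F\|\le\varepsilon$ and that (3) holds. Let $\varrho=2\mu m^{-1/2}$. By Lemma 1(b), there is $(u,p)\ne0$ with

$$(1-\varepsilon\varrho)\|u\|\le\varepsilon\|P\|\|p\|,\qquad(1-\varepsilon\varrho)\|p\|\le\varepsilon\|Q\|\|u\|.$$

Therefore $1\le\varepsilon\big(\varrho+(\|P\|\|Q\|)^{1/2}\big)\le\varepsilon(\Lambda^{-1/2}+4\mu)m^{-1/2}$, which is the lower bound. ◇

## 3 A Two-Point Boundary Value Control Problem

The first example of [14] is problem (1) with $\Omega=\Omega_o=(0,2)$, $\Omega_c=(0,1)$ and $\alpha=0$. With $h=1/M$, it is discretized, up to a constant factor in the cost, as

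$$(\mathbf P_h)\qquad\min_v\ \frac h2\sum_{j=1}^{2M-1}|u_j-z_j|^2,\qquad-\frac{u_{j+1}-2u_j+u_{j-1}}{h^2}=v_j1_{j\le M},\qquad u_0=u_{2M}=0. \tag{16}$$

We identify states with continuous piecewise linear functions, with $a(u,u)=\int|u'|^2$. We identify controls with step functions in $L^2(0,1)$. Assumption 1 holds, and we write $\varepsilon_h^*$ for the critical tolerance.

**Theorem 3.** *Let $\kappa=4.4934\ldots$ be the smallest positive root of $\tan\kappa=\kappa$. Then $\varepsilon^*_h/h\to\kappa/2$ as $h\to0$.*

**Proof.** Let $C:H^1_0(0,2)\to L^2(0,2)$ be the embedding. Let $C_hu$ be the step function equal to $u(jh)$ on $((j-1)h,jh]$, so that $\|C_h-C\|\le h$. The solution operator of (16) is the restriction of $C_h^*$ to step functions supported in $(0,1)$.

We may regard $C_h$ as defined on all of $H^1_0$, and $B_h$ on all of $L^2(0,1)$. These are extensions by zero, so they do not affect (12) and (13). Then $Z_h\to Z$ in norm.

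The range of $Z_h$ consists of the step functions whose values are proportional to $2-jh$ for $j\ge M$. The closure of the range of $Z$ consists of the $L^2$ functions proportional to $2-x$ on $(1,2)$. Hence $\Pi_h\to\Pi$ strongly and, since $C$ is compact, $\Pi_hC_h\to\Pi C$ in norm. It follows that

$$\Lambda_h\to\Lambda,\qquad\mu_h(t)\to\mu(t)\quad\text{for every }t>0. \tag{17}$$

The condition $Z^*r=0$ says that the solution $p\in H^1_0$ of $-p''=r$ vanishes on $(0,1)$. Thus

$$\Lambda=\min\Big\{\int_1^2|p''|^2\Big/\int_1^2|p'|^2:\ p(1)=p'(1)=p(2)=0\Big\}. \tag{18}$$

This is Euler's problem for a column clamped at one end and hinged at the other. Its eigenfunctions are $\sin s(2-x)-(2-x)\sin s$, where $\tan s=s$, and its eigenvalues are $s^2$. So $\Lambda=\kappa^2$.

Next, $\sum(u_{j+1}-u_j)^2\le4\sum u_j^2$ gives $m_h\ge h^2/4$. For a fixed nonzero $\chi\in C_c^\infty(0,1)$, the grid function $u_j=(-1)^j\chi(jh)$ is a reachable state, and it attains this bound asymptotically. Hence

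$$m_h\sim h^2/4. \tag{19}$$

Finally, $\mu_h$ is nondecreasing and $\mu(t)\to0$ as $t\to0$. So (17) and (19) imply that $\mu_h(m_h\|B_h\|^2)\to0$, and Theorem 2 gives $\varepsilon_h^*\sim\kappa h/2$. ◇

**Remark 2.** The smallest singular value of $Z_h$ is of order $h^2$, and the smallest eigenvalue of the Hessian is of order $h^4$. The tolerance needed for stability is much larger than either. ◇

## 4 A Distributed Control Problem

We return to (1), without discretization. Here $V=H_0^1(\Omega)$ with $a(u,u)=\int|\nabla u|^2$. The operators $B^*$ and $C$ are the restrictions to $\Omega_c$ and $\Omega_o$, and both are compact. The constant $\Lambda$ of (12) becomes

$$\Lambda_o=\inf\Big\{\frac{\int|\Delta p|^2}{\int|\nabla p|^2}:\ 0\ne p\in H^1_0(\Omega),\ \Delta p\in L^2,\ p=0\text{ in }\Omega_c,\ \Delta p=0\text{ a.e. off }\Omega_o\Big\}. \tag{20}$$

It is positive, and it is finite if $\Omega_o\setminus\Omega_c$ has an interior point. We define $\Lambda_c$ by exchanging the two regions.

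Suppose, for example, that $\Omega_c=\Omega\setminus\bar D$, where $D$ is a Lipschitz domain with $\bar D\subset\Omega_o$. Then the admissible $p$ are the nonzero elements of $H^2_0(D)$, and $\Lambda_o$ is the buckling load of the clamped plate $D$.

### 4.1 The Three Regimes

**Theorem 4.** *For problem (1) with $\alpha>0$, the following hold as $\alpha\to0$.*

*(a) If $\Omega_c=\Omega_o$, then $\varepsilon^*\ge1/\sqrt2$ for every $\alpha$, and $\varepsilon^*\to1/\sqrt2$.*

*(b) If $\Omega_c\subset\Omega_o$ and $\Omega_o\setminus\Omega_c$ has an interior point, then $\varepsilon^*\sim\sqrt{2\Lambda_o}\,\alpha^{1/4}$. The same holds with the subscripts exchanged.*

*(c) If both $\Omega_o\setminus\Omega_c$ and $\Omega_c\setminus\Omega_o$ have interior points, then $\varepsilon^*\sim\sqrt{\Lambda_c\Lambda_o}\,\alpha^{1/2}$.*

**Proof.** *(a)* The lower bound follows from Theorem 1. For the limit, let $t_1\ge t_2\ge\dots$ be the positive eigenvalues of $X=BB^*$. The min-max principle, applied to functions supported in a cube in $\Omega_c$, gives $t_j\ge\text{const}\cdot j^{-2/n}$. Hence $\limsup t_{j+1}/t_j=1$.

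Fix $\theta\in(\pi/4,\pi/2)$. On the plane of the $j$-th and $(j+1)$-th eigenvectors, let $I-E$ be $\cos\theta$ times the rotation by $\theta$. Let $E=0$ on the orthogonal complement, and let $F=E$. Then $\|E\|=\sin\theta$, and the nonzero eigenvalues of $J$ are those of $(X(I-E))^2$.

On the plane, $X(I-E)$ has trace $(t_j+t_{j+1})\cos^2\theta$ and determinant $t_jt_{j+1}\cos^2\theta$. When $t_{j+1}/t_j$ is close to $1$, its eigenvalues therefore have arguments close to $\pm\theta$. Then $J$ has an eigenvalue with negative real part, and (3) holds for small $\alpha$. Now let $\theta\downarrow\pi/4$.

*(b)* For $u=Bv$ we have

$$\|u\|^2=\int_{\Omega_c}vu\le|v|\,|Zv|\le\frac{|Zv|^2+\alpha|v|^2}{2\sqrt\alpha},$$

so $m\ge2\sqrt\alpha$. Conversely, take $u=\chi(x)\cos(\alpha^{-1/4}x_1)$ with $\chi\in C_c^\infty(\Omega_c)$ and $\int\chi^2=2$, and let $v=-\Delta u$. Then $|Zv|^2\to1$, $\alpha|v|^2\to1$ and $\sqrt\alpha\|u\|^2\to1$. Thus $m\sim2\sqrt\alpha$, and Theorem 2 gives the first assertion.

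Replacing $(B,C,E,F)$ by $(C^*,B^*,F,E)$ exchanges the two regions. It also exchanges the factors $B^*(I-F)C^*$ and $C(I-E)B$ of $J$, which preserves the nonzero spectrum. So $\varepsilon^*$ is symmetric in $\Omega_c$ and $\Omega_o$.

*(c)* Let $\Pi'$ be the orthogonal projector onto $\ker Z$. Then $\alpha(\alpha+Z^*Z)^{-1}\to\Pi'$ strongly. Since $B$ is compact, $\alpha/m\to\|B\Pi'B^*\|=1/\Lambda_c$. We conclude again by Theorem 2. ◇

**Remark 3.** Part (a) cannot be obtained from monotonicity of $g$. Let $\Omega_c=\Omega_o=\Omega$. In (15), let $\psi$ and $\phi$ be Dirichlet eigenfunctions with eigenvalues $\lambda_1$ and $\lambda_j$. For $v=-\Delta\phi$ one finds

$$\langle(\alpha+J)v,v\rangle=\alpha\lambda_j+1/\lambda_j-\varepsilon^2/\lambda_1 .$$

For any $\varepsilon>0$, this is negative when $j$ is large and $\alpha$ is small. ◇

### 4.2 The Schwarz Algorithm

The solver (15) is artificial. We now show that a classical solver can attain the order in Theorem 4(c).

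Let $\Omega=(-1,1)\times(0,\pi)$, and split it into $\Omega_1=\{x<\delta\}$ and $\Omega_2=\{x>-\delta\}$, where $0<\delta<1/2$. We use the sequential form of the Schwarz method, with exact subdomain solves. Its error operator after $N$ sweeps is

$$E_N=\big((I-\mathcal P_2)(I-\mathcal P_1)\big)^N,$$

where $\mathcal P_\ell$ is the orthogonal projector of $V$ onto $H^1_0(\Omega_\ell)$ [10]. The same sweeps are applied to the adjoint equation, so $E=F=E_N$.

Let $\phi_j$ and $\psi_j$ be the unit vectors of $V$ that represent positive multiples of the functionals

$$u\mapsto\int_0^\pi u(-\delta,y)\sin jy\,dy\qquad\text{and}\qquad u\mapsto\int_0^\pi u(\delta,y)\sin jy\,dy,$$

respectively. Put $\gamma_j=\sinh j(1-\delta)/\sinh j(1+\delta)$.

Each half sweep makes the error harmonic in one subdomain. It multiplies the $j$-th sine coefficient by $\gamma_j$ in passing from one interface to the other. After a full sweep, the $j$-th mode of the error is a multiple of $\phi_j$. Also $a(\psi_j,\phi_j)=\gamma_j$, and therefore

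$$E_Nu=\sum_{j\ge1}\gamma_j^{2N-1}a(\psi_j,u)\,\phi_j .$$

The $\gamma_j$ decrease strictly, because $s\coth s$ is increasing. Writing $\phi=\phi_1$ and $\psi=\psi_1$, we obtain

$$\varepsilon_N:=\|E_N\|=\gamma_1^{2N-1},\qquad E_N/\varepsilon_N\to a(\psi,\cdot)\,\phi\quad\text{in norm}. \tag{21}$$

We will need a variant of Duffin's result [5] that the Green function of a clamped strip changes sign. We include a proof.

**Lemma 2.** *On the strip $\mathbb R\times(-1,1)$, let $p\in H^2_0$ satisfy*

$$\int\Delta p\,\Delta\tilde p=\int_{-1}^1\tilde p(0,y)\,dy\qquad\text{for all }\tilde p\in H^2_0,$$

*and put $k(x)=\int_{-1}^1p(x,y)\,dy$. Then there are $x_1,x_2>0$ with $k(x_1)<0<k(x_2)$.*

**Proof.** The function $k$ is even and continuous, and $k(0)=\int|\Delta p|^2>0$. This gives $x_2$.

The Fourier transform of $p$ in $x$ solves $(\partial_y^2-\xi^2)^2\hat p=1$, with $\hat p=\partial_y\hat p=0$ at $y=\pm1$. Thus

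$$\hat p=\frac1{\xi^4}\Big(1-\frac{(\sinh\xi+\xi\cosh\xi)\cosh\xi y-\xi y\sinh\xi\,\sinh\xi y}{\xi+\sinh\xi\cosh\xi}\Big),$$

$$\hat k=\frac2{\xi^4}\Big(1-\frac{2\sinh^2\xi}{\xi(\xi+\sinh\xi\cosh\xi)}\Big).$$

The function $\hat k$ is smooth and all its derivatives are integrable, so $k$ decreases rapidly. With $t=2\xi$,

$$\hat k=\frac2{45}\cdot\frac{1+\frac{t^2}{28}+\frac{t^4}{1680}+\frac{t^6}{166320}+\cdots}{1+\frac{t^2}{12}+\frac{t^4}{240}+\frac{t^6}{10080}+\cdots}=\frac2{45}\Big(1-\frac{t^2}{21}+\frac{t^4}{2520}+\frac{t^6}{13860}+\cdots\Big).$$

Hence $\int x^6k(x)\,dx=-\hat k^{(6)}(0)<0$, which gives $x_1$. ◇

### 4.3 Example

With $x_1,x_2$ from Lemma 2, put $w_\ell=2\delta/x_\ell$ for $\ell=1,2$, and define

$$D_\ell=(-\tfrac12,\tfrac12)\times(\ell-w_\ell,\ell+w_\ell),\qquad\Omega_c=\Omega\setminus\bar D_1,\qquad\Omega_o=\Omega\setminus\bar D_2. \tag{22}$$

For small $\delta$, these are two thin rectangles with disjoint closures in $\Omega$. Each of them crosses both interfaces.

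**Theorem 5.** *Fix a sufficiently small $\delta>0$, and consider (1) with the regions (22) and $E=F=E_N$.*

*(a) For every sufficiently large $N$, the operator $J$ has a real eigenvalue $-s_N\varepsilon_N^2$, where $s_N\to s_\infty>0$. If $0\le\alpha<s_N\varepsilon_N^2$, then Algorithm Model 1 has an exponentially growing mode for every step size.*

*(b) The least $N_0$ such that $(E_N,E_N)$ is stable for all $N\ge N_0$ satisfies*

$$N_0=\frac{\log(1/\alpha)}{4\log(1/\gamma_1)}+O(1)\qquad\text{as }\alpha\to0 .$$

**Proof.** *(i) Two plate problems.* Let $Q_0=C^*\Pi C$ and $P_0=B\Pi'B^*$, and put

$$q_1=a(\psi,Q_0\phi),\qquad q_2=a(\psi,P_0\phi).$$

As noted after (20), $C^*$ maps $\ker Z^*$ onto $H^2_0(D_1)$, with $r=-\Delta C^*r$. Hence $Q_0\phi$ is the function $p\in H_0^2(D_1)$ such that

$$\int\Delta p\,\Delta\tilde p=a(\phi,\tilde p)\qquad\text{for all }\tilde p\in H^2_0(D_1).$$

Likewise, $P_0\phi$ solves the same problem on $D_2$.

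Change variables by $x=-\delta+w_\ell x'$ and $y=\ell+w_\ell y'$. The interfaces become the lines $x'=0$ and $x'=x_\ell$. As $\delta\to0$, the images of $D_\ell$ exhaust the strip of Lemma 2, and the weight $\sin y$ tends uniformly to the constant $\sin\ell$. By Céa's lemma, the rescaled solutions converge in $H^2$ to $\sin\ell$ times the solution on the strip.

Therefore $q_\ell$ is a positive multiple of $k(x_\ell)+o(1)$. We fix $\delta$ so small that $q_1<0<q_2$, and put $s_\infty=-q_1q_2$.

*(ii) The eigenvalue.* As $\lambda\downarrow0$, we have the strong limits

$$\lambda S\to\Pi',\qquad I-ZSZ^*\to\Pi,\qquad\lambda^{1/2}SZ^*\to0 .$$

Since $B$ and $C$ are compact, it follows that, in norm,

$$\lambda P\to P_0,\qquad Q\to Q_0,\qquad\lambda^{1/2}R\to0,\qquad\lambda^{1/2}R'\to0. \tag{23}$$

Take $\lambda=s\varepsilon_N^2$ with $s>0$, and write $p=\varepsilon_N\hat p$. The homogeneous system (6) takes the form $(u,\hat p)=\mathcal A_N(s)(u,\hat p)$. By (21) and (23), $\mathcal A_N(s)\to\mathcal U(s)\mathcal V$ in norm, uniformly for $s$ in compact subsets of $(0,\infty)$, where

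$$\mathcal V(u,\hat p)=\big(a(\psi,u),\,a(\psi,\hat p)\big)\in\mathbb R^2,\qquad\mathcal U(s)(\xi,\eta)=\big(s^{-1}\eta P_0\phi,\ -\xi Q_0\phi\big).$$

For large $N$, the system therefore has a nonzero solution if and only if the $2\times2$ determinant

$$\det\Big(I-\mathcal V\big(I-\mathcal A_N(s)+\mathcal U(s)\mathcal V\big)^{-1}\mathcal U(s)\Big)$$

vanishes. This determinant is real and continuous in $s$. It converges locally uniformly to $1+q_1q_2/s=1-s_\infty/s$, which changes sign at $s_\infty$. So it has a zero $s_N\to s_\infty$.

By Lemma 1(b), $-s_N\varepsilon_N^2$ is an eigenvalue of $J$. Each step of the algorithm multiplies the corresponding mode by $1+\tau(s_N\varepsilon_N^2-\alpha)$. This proves (a).

*(iii) The threshold.* By (a), the pair is unstable when $N$ is large and $\varepsilon_N^2>2\alpha/s_\infty$. By Theorem 4(c), it is stable when $\alpha$ is small and $\varepsilon_N^2<\Lambda_c\Lambda_o\alpha/2$. Since $\varepsilon_N^2=\gamma_1^{4N-2}$, assertion (b) follows. ◇

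**Remark 4.** The instability survives discretization of the state equation. Take conforming finite element spaces whose orthogonal projectors, on $\Omega$, $\Omega_1$ and $\Omega_2$, converge strongly to the continuous ones. For fixed $N$, the discrete counterpart of $I-E_N$ then converges strongly. Since $B$ and $C^*$ are compact, $J_h\to J$ in norm. If $\alpha<s_N\varepsilon_N^2$, it follows that $\alpha+J_h$ has an eigenvalue with negative real part on all sufficiently fine meshes. ◇

**Remark 5.** If the rectangles are not removed, or if both are removed from both regions, then Theorem 1 applies. The same solver is then stable for all $\alpha>0$ as soon as $\gamma_1^{2N-1}<1/\sqrt2$. ◇

**Remark 6.** Theorem 5 does not conflict with the convergence results of [14], whose algorithms test the decrease of the cost and raise $N$ when the test fails. The growth in Theorem 5 is slow for large $N$. It disappears if the adjoint sweeps are run in reverse order, since $F=E^*$ makes $J$ positive semidefinite. ◇

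## 5 Conclusion

For the problems considered here, the solver accuracy needed for stability depends on the relative position of the control and observation regions. When they coincide, any relative error below $1/\sqrt2$ suffices, whatever the Galerkin mesh and the control cost. The limit then satisfies the error bound (8). In the other cases of Theorem 4, the square of the critical tolerance is asymptotically the product of a buckling load and a coercivity constant of the Hessian. In the Schwarz example, $N$ must grow as $\alpha\to0$ merely to keep the iteration stable.

The tolerances in Theorems 2–4 are worst-case values, and a particular solver may do better. We have not determined whether Gauss–Seidel attains the bound of Theorem 3. Warm starts, Krylov solvers, a varying $N$ and control constraints lie outside our analysis.
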